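# Moats and ghost faults in penalized likelihood density estimation of space–time point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the penalized likelihood estimator of Begu et al. (2024) represents events that concentrate on a smooth curve, such as a geological fault, over a smooth positive background. We consider the exact minimizer for $n$ independent events, with both smoothing parameters proportional to $\lambda\to0$. We assume that $n\lambda^{10/9}/\log n\to\infty$ and that the fault has smooth positive activity and thickness $o(\lambda^{5/9})$. Near the fault, we determine the estimate up to a factor that tends uniformly to one. Its height on the fault is proportional to the power $4/3$ of the true activity. On each side lies a moat, of width of order $\lambda^{2/9}$, in which the estimate falls to $\exp(-c\lambda^{-1/9})$ although events occur there. Beyond the moat lies a growing number of parallel ghost faults, the $k$th of which has height of order $\lambda^{-1/(3\cdot 9^k)}\to\infty$. As a consequence, separable patterns whose rate varies over time are estimated with a space–time interaction that does not vanish in the limit.

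*Keywords:* Space–time density estimation; Partial differential equation regularization; Singular distributions; Spurious modes; First-order separability

## 1. Introduction

Many space–time point patterns combine a diffuse component with one that is concentrated along curves. Earthquakes gather on faults and accidents on roads, while further events are scattered over the surrounding territory. A map of the estimated density is then used to compare different stretches of the curve, and to assess the risk in its vicinity.

Begu et al. (2024) introduced an estimator, called STDE-PDE, that penalizes the Laplacian and the second time derivative of the log-density, and they applied it to earthquakes over the globe. It builds on Silverman (1982), Gu and Qiu (1993), Ferraccioli et al. (2021) and Arnone et al. (2022). The asymptotic theory in these works, and in Cox and O'Sullivan (1990), linearizes the problem around a fixed smooth log-density. In that regime, such estimators resemble kernel smoothers with local bandwidth proportional to $(\lambda/f)^{1/4}$ (Silverman, 1984). A fault that is thinner than the bandwidth lies outside this theory.

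Distributions concentrated on or near curves have been studied for kernel estimators (Ozakin and Gray, 2009; Genovese et al., 2014; Berenfeld and Hoffmann, 2021). These are linear in the data, so with a nonnegative kernel a fault simply adds a bump to the background. We know of no corresponding result for penalized log-densities.

Here we ask what STDE-PDE draws next to a fault. The answer comes from the following mechanism. The log-density leaves the fault with a steep slope, and the penalty prevents it from levelling off when it reaches the background. It overshoots and digs a deep *moat*. A quarter of the background mass of the moat is deposited on its outer rim, where it forms a *ghost fault*. The ghost is steep enough to dig a second moat, and the process repeats. We prove this description and compute its exponents and constants. The result is local, so the distribution may be arbitrary away from the piece of fault under study.

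The cross-section of the estimate solves $u''''+e^u-1=0$ off the fault. This is the stationary case of the suspension bridge equation of Chen and McKenna (1997). Oscillations of such equations were studied by Berchio et al. (2011) and Gazzola and Pavani (2013), and the identities (A.1)–(A.3) below come from that literature. We are not aware of an earlier derivation of the ninth-power recursion in Theorem 1, although an analogous sequence of layers occurs in thin liquid films (Wilson and Jones, 1983). The exponent $4/3$ can be guessed from Silverman's bandwidth formula. To pass from the cross-section to the estimator, we use exponential weights in the manner of Agmon (1982).

Section 2 sets out the model. Section 3 states the two main theorems, and Section 4 translates them into properties of the estimated map. Section 5 discusses their limits. The proofs of the theorems are in the appendices.

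## 2. Space–time density estimation near a fault

Let $\mathcal D$ be a smooth, compact, connected Riemannian surface, with smooth and possibly empty boundary. Examples are the sphere and smooth planar regions. Set $\mathcal D_T=\mathcal D\times[0,T]$. Let $V$ be the space of $g\in H^2(\mathcal D_T)$ with zero normal derivative on $\partial\mathcal D$ and with $g_t=0$ at $t=0,T$.

We observe $n\ge2$ independent events with distribution $P$ and empirical distribution $P_n$, and we write $Pg=\int g\,dP$. We take $\lambda_{\mathcal D}=\lambda$ and $\lambda_T=\vartheta\lambda$, with $\vartheta>0$ fixed. The estimator is $\hat f=e^{\hat g}$, where $\hat g$ minimizes over $V$ the functional

$$
L(g)=-P_ng+\int_{\mathcal D_T}e^g\,d\mathbf p\,dt+\lambda\, b(g,g),\qquad
b(g,\psi)=\int_{\mathcal D_T}(\Delta g\,\Delta\psi+\vartheta g_{tt}\psi_{tt})\,d\mathbf p\,dt. \tag{1}
$$

Here $\Delta$ is the Laplace–Beltrami operator of $\mathcal D$. The minimizer exists, is unique, and satisfies $\int\hat f=1$ (Begu et al., 2024, Theorems 1 and 3).

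Let $\Gamma$ be a smooth arc in the interior of $\mathcal D$. Near $\Gamma$ we use normal coordinates $(s,y)$, where $s$ is arc length and $y$ is the signed distance from $\Gamma$. We fix a box

$$B=(s_-,s_+)\times(-y_0,y_0)\times(t_-,t_+)$$

whose closure lies in the interior of $\mathcal D_T$ and within the range of these coordinates.

**Assumption 1.** The restriction of $P$ to $B$ is

$$
\beta(\mathbf p,t)\,d\mathbf p\,dt+\mu(s,t)\,\pi_{s,t}(dy)\,ds\,dt. \tag{2}
$$

The background $\beta$ and the activity $\mu$ are fixed, smooth and strictly positive on $\bar B$. Each $\pi_{s,t}$ is a probability measure on $[-\sigma,\sigma]$, where $0\le\sigma<y_0$.

When $\sigma=0$, the fault events lie exactly on $\Gamma$. When $\sigma>0$, the distribution $P$ may have a density. The measures $\pi_{s,t}$ and the restriction of $P$ to the complement of $B$ may depend on $n$. In particular, $\Gamma$ may belong to a network with junctions and endpoints outside $B$.

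We write $x\sim x'$ if $x/x'\to1$, and $x\asymp x'$ if the ratio stays between two positive constants. The positive constants $c$ and $C$ may change from line to line.

## 3. Theoretical properties

Section 3.1 describes a one-dimensional profile. Section 3.2 shows that the cross-sections of the estimate follow it.

### 3.1. The cross-sectional profile

For $M>0$, let $u_M$ be the minimizer over $H^2(\mathbb R)$ of

$$
\frac12\int (u'')^2+\int(e^u-1-u)-Mu(0), \tag{3}
$$

so that

$$
u_M''''+e^{u_M}=1+M\delta_0. \tag{4}
$$

Its behaviour for large $M$ involves one universal function, the solution $W$ of

$$
W(\xi)=\xi-\int_{-\infty}^{\xi}\frac{(\xi-\zeta)^3}{6}\,e^{W(\zeta)}\,d\zeta. \tag{5}
$$

Picard iteration among functions with $W(\xi)\le\xi$ shows that this Volterra equation has a unique solution. Both $W''$ and $W'''$ are negative, and $W'(-\infty)=1$. Hence $W$ has a single maximum, at a point $\xi_0$, and $e^W$ is integrable. Define

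$$
\kappa=e^{W(\xi_0)},\qquad m_0=\int_{-\infty}^{\xi_0}e^W,\qquad m=\int_{-\infty}^{\infty}e^W.
$$

Approximate values, which the proofs do not use, are $\kappa\approx0.39$, $m_0\approx0.69$ and $m\approx1.13$.

**Theorem 1.** *The function $u_M$ is even, and $u_M(0)>0$. Its positive zeros are simple and form an infinite sequence $a_0<a_1'<a_1<a_2'<a_2<\cdots$. For $k\ge1$, call $(a_{k-1},a_k')$ the $k$th moat and $(a_k',a_k)$ the $k$th ghost. Let $\ell_k=a_k'-a_{k-1}$ and, for $k\ge0$, let $q_k=|u_M'(a_k)|$. As $M\to\infty$, the following hold for each fixed $k\ge1$.*

*(i) The slopes satisfy*

$$
q_0\sim\Big(\frac{M}{2m_0}\Big)^{1/3},\qquad q_{k-1}\sim\frac{8m^3}{3}\,q_k^{\,9}.
$$

*(ii) On the central ridge, $a_0\to0$, $e^{u_M(0)}\sim\kappa q_0^4$ and $\int_{-a_0}^{a_0}e^{u_M}\sim M$.*

*(iii) The $k$th moat has length $\ell_k\sim(24q_{k-1})^{1/3}$. Uniformly in $\theta\in[0,1]$,*

$$
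\ell_k^{-4}\,u_M(a_{k-1}+\theta\ell_k)\to-\theta(1-\theta)^3/24.
$$

*(iv) The length of the $k$th ghost tends to zero. On it, $\max e^{u_M}\sim\kappa q_k^4$ and $\int e^{u_M}\sim\ell_k/4$.*

*Moreover, for every sufficiently large fixed $H$, the number of ghosts on which $\max e^{u_M}>H$ is $\log_9\log M+O(1)$.*

**Proof.** See Appendix A. □

**Remark 1.** Linearizing (4) gives $M$ times the equivalent kernel of Silverman (1984), namely $\frac12e^{-|z|/\sqrt2}\sin(|z|/\sqrt2+\pi/4)$. Its side lobes have equal lengths and shrink by the fixed factor $e^{-\pi}$. For large $M$, by contrast, the lengths of the moats diverge, and the height of each ghost is of the order of the ninth root of the preceding height.

### 3.2. Uniform approximation of the estimator

Write $\beta_0(s,t)=\beta(s,0,t)$. Define the background bandwidth and the strength of the fault by

$$
h(s,t)=\Big(\frac{2\lambda}{\beta_0}\Big)^{1/4},\qquad M(s,t)=\frac{\mu}{\beta_0h}\asymp\lambda^{-1/4},
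$$

and set

$$
w(s,y,t)=u_{M(s,t)}\big(y/h(s,t)\big),\qquad
\varepsilon_n(\lambda)=\lambda^{1/9}+\lambda^{-5/9}\Big(\sigma+\sqrt{\frac{\log n}{n}}\Big). \tag{6}
$$

**Theorem 2.** *Let Assumption 1 hold, and let $K\subset B$ be compact. There are constants $c,C>0$, depending only on $\mathcal D,T,\Gamma,B,K,\beta,\mu,\vartheta$, such that, with probability at least $1-n^{-2}$,*

$$
\sup_K\big|\log\hat f-\log\beta-w\big|\le C\,\varepsilon_n(\lambda)
$$

*simultaneously for all $\lambda$ with $\varepsilon_n(\lambda)\le c$.*

**Proof.** See Appendix B. □

**Remark 2.** The bound controls the relative error of $\hat f$, so it is informative even at the bottom of a moat. For $\sigma=0$, it covers $\lambda=n^{-\gamma}$ for every $0<\gamma<9/10$. This includes $\gamma=2/3$, which balances the two terms of the rate stated in Theorem 2 of Begu et al. (2024).

## 4. Consequences for maps of seismic activity

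In this section Assumption 1 holds and $\varepsilon_n(\lambda)\to0$. By the Borel–Cantelli lemma, $\hat f/(\beta e^w)\to1$ almost surely, uniformly on compact subsets of $B$. The limits below hold almost surely, and locally uniformly in $(s,t)$. Define

$$
y_*(s,t)=\Big(\frac{24}{\beta_0}\Big)^{1/3}\Big(\frac{\mu}{2m_0}\Big)^{1/9}(2\lambda)^{2/9}.
$$

### 4.1. Heights, moats and ghosts

**Corollary 1.** *(i) On the fault,*

$$
\hat f(s,0,t)\sim\frac{\kappa}{(2\lambda)^{1/3}}\Big(\frac{\mu}{2m_0}\Big)^{4/3},\qquad\text{whereas}\qquad\int_{-h}^{h}\hat f(s,y,t)\,dy\to\mu.
$$

*(ii) For each fixed $\theta\in(0,1)$,*

$$
-\log\hat f(s,\pm\theta y_*,t)\sim\frac{\beta_0\,y_*^4}{48\lambda}\,\theta(1-\theta)^3\asymp\lambda^{-1/9}.
$$

*(iii) For each fixed $k\ge1$, on each side of the fault, the $k$th ghost lies at a distance asymptotic to $y_*$, and*

$$
\max_{k\text{th ghost}}\hat f\asymp\lambda^{-1/(3\cdot9^k)},\qquad-\min_{k\text{th moat}}\log\hat f\asymp\lambda^{-1/9^k}.
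$$

*(iv) For large fixed $H$, the ratio $\hat f/\beta$ exceeds $H$ on $\log_9\log(1/\lambda)+O(1)$ ghosts on each side.*

**Proof.** Substitute $z=y/h$ and $M=\mu/(\beta_0h)$ in Theorem 1. Its parts (i) and (iii) give $h\ell_1\sim y_*$, $q_k\asymp M^{1/(3\cdot9^k)}$ and $\ell_k\asymp M^{1/9^k}$. □

Thus a stretch of fault with eight times the activity of another is drawn sixteen times as high. Integrating across the ridge restores the correct ratio. Note also that the moats are populated: the expected number of events in the first one is of order $n\lambda^{2/9}\to\infty$.

### 4.2. Separability

STDE-PDE does not impose first-order separability, so one might hope to assess this property from the estimate. Near a fault, this can be misleading.

**Corollary 2.** *Suppose that $\beta=\beta_1(\mathbf p)\tau(t)$ and $\mu=\mu_1(s)\tau(t)$, as for a separable pattern. Fix $t,t'\in(t_-,t_+)$, and let $r=\tau(t)/\tau(t')$. Then, for fixed $|y|<y_0$,*

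$$
\frac{\hat f(s,y,t)}{\hat f(s,y,t')}\to\begin{cases}r^{4/3},&y=0,\\ r,&y\ne0,\end{cases}
\qquad\text{and}\qquad\frac{y_*(s,t)}{y_*(s,t')}=r^{-2/9}.
$$

**Proof.** The case $y=0$ is Corollary 1(i). For $y\ne0$, Lemma 3(a) in Appendix A gives $w\to0$. The last identity follows from the definition of $y_*$. □

When the overall rate changes, the ghosts therefore migrate, although the spatial distribution of the events does not change.

## 5. Discussion and future research directions

In the regime studied here, STDE-PDE assigns the correct mass to a fault. It distorts the heights, however, and it underestimates the neighbouring density by a factor smaller than any power of $\lambda$. The ghosts grow slowly, the first like $\lambda^{-1/27}$. At realistic sample sizes we therefore expect the first moat and the distortion of heights to matter most. We have not examined this numerically.

The results concern the minimizer of (1), and a mesh that does not resolve the ridge may behave differently. Theorem 2 applies to a data-driven $\lambda$ that falls in its range, but we do not show that cross-validation selects such a value. Nor do we claim that the conditions on $\sigma$ and $n$ are optimal. Point sources, moving fronts and junctions would each require a further local analysis.

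## Appendix A. Proof of Theorem 1

We use the following observation twice. On a line or half-line, a bound on $\int\{(u'')^2+\min(u^2,|u|)\}$ bounds the $L^1$ norm of $u$ on unit intervals. It therefore bounds $\sup|u|$, and hence $\|u\|_{H^2}$.

We have $u(0)\le\frac12\int_{-1}^1u+C\|u''\|_2$ and $Mu\le e^u-1-u+C_M$. By the observation, the sublevel sets of (3) are bounded in $H^2$. Strict convexity gives a unique minimizer $u=u_M$, which is even.

On $(0,\infty)$, it solves $u''''=1-e^u$ and belongs to $H^4$. Moreover, $u'(0)=0$ and $u'''(0+)=M/2$. Differentiation and decay at infinity give, for $z\ge0$,

$$u'u'''-\tfrac12(u'')^2+e^u-1-u=0,\tag{A.1}$$

$$uu'''-u'u''=\int_z^\infty\{(u'')^2+u(e^u-1)\}=:I(z),\tag{A.2}$$

$$-u''u'''-(e^u-1)u'=\int_z^\infty\{(u''')^2+e^u(u')^2\}.\tag{A.3}$$

Both integrals are strictly positive, since uniqueness for the differential equation prevents $u$ from vanishing on a half-line.

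**Lemma 1.** *(a) We have $u(0)>0$, and the positive zeros of $u$ are simple and form a sequence tending to infinity.*

*(b) At $a_k$, we have $(u',u'',u''')=(-q,r_2,-r_3)$, where $q=q_k$ and*

$$0<r_2\le Cq^{2/3},\qquad0<r_3\le Cq^{1/3}.\tag{A.4}$$

*(c) Suppose that $q_k\le Q$, and set $a_{-1}=0$. Then $a_k-a_{k-1}$ and $\|u\|_{C^3[a_{k-1},a_k]}$ are bounded by a constant $C_Q$ depending only on $Q$. Moreover,*

$$\|u\|_{H^4(z,\infty)}\le C_Q\,e^{-(z-a_k)/C_Q}\qquad(z\ge a_k).$$

**Proof.** At $z=0$, (A.2) gives $u(0)>0$. At a zero of $u$, (A.2) and (A.3) give $u'u''<0$ and $u''u'''<0$. Thus the zeros are simple, and the signs in (b) are as stated.

Suppose that $u$ has no zero in $(z_1,z_1+\ell)\subset(0,\infty)$, and that $(e^u-1)/u\ge c_0$ there. The function $\varphi=\sin^4(\pi(z-z_1)/\ell)$ vanishes with three derivatives at the endpoints, and satisfies $\varphi''''\ge-344(\pi/\ell)^4\varphi$. Since $\int\{u\varphi''''+(e^u-1)\varphi\}=0$, we obtain

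$$c_0\ell^4\le344\pi^4.\tag{A.5}$$

As $u\to0$ at infinity, there are infinitely many zeros. This proves (a).

For (b), the inequality $u''''\le1$ gives $u'''(a_k+x)\le x-r_3$. Then (A.3) gives $r_2r_3\ge r_3^3/3$, while (A.1) gives $r_2^2=2qr_3$. These imply $r_3^3\le18q$, and (A.4) follows.

For (c), follow $u$ leftwards from $a_k$. While $u>0$, we may take $c_0=1$ in (A.5), so this phase has bounded length. During it, $u$ lies below its cubic Taylor polynomial at $a_k$. Hence $u$, $u''''$ and the intermediate derivatives are bounded.

If $k\ge1$, a moat of length $\ell$ follows. There $0<u''''<1$, so $|u|\le C_Q(1+\ell^3)$. Since $(e^u-1)/u\ge1/(1+|u|)$, (A.5) yields $\ell^4\le C_Q(1+\ell^3)$. This bounds $\ell$, and then the derivatives on the moat.

Finally, $I(a_k)=qr_2\le C_Q$, so $|u|\le C_Q$ on $[a_k,\infty)$ by the opening observation. On that half-line, $u(e^u-1)\asymp u^2$ and $|u''''|\le C_Q|u|$. Therefore (A.2) gives

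$$\int_z^\infty I\le C\|u\|_{H^4(z,\infty)}^2\le C_QI(z).$$

Hence $\int_z^\infty I$ decays exponentially. Since $I$ is decreasing, so do $I$ and the $H^4$ norm. □

**Lemma 2.** *Let $U''''=1-e^U$, with $(U,U',U'',U''')(0)=(0,q,r_2,r_3)$ satisfying (A.4). For large $q$, the function $U$ has first and second positive zeros $x_1<x_2$. As $q\to\infty$, uniformly in $r_2$ and $r_3$,*

$$x_1=O(q^{-1}\log q),\qquad\max_{[0,x_1]}e^U\sim\kappa q^4,\qquad\int_0^{x_1}e^U\sim mq^3,$$

$$\ell:=x_2-x_1\sim4mq^3,\qquad U'(x_2)\sim\ell^3/24.$$

*Moreover, $\ell^{-4}U(x_2-\theta\ell)\to-\theta(1-\theta)^3/24$ uniformly on $[0,1]$.*

**Proof.** Since $U$ is bounded above by a quartic, it exists for all $x\ge0$.

*The ridge.* Put $\Lambda=4\log q$ and $W_q(\xi)=U((\xi+\Lambda)/q)-\Lambda$. Then $W_q''''=q^{-4}-e^{W_q}$, and

$$
W_q(\xi)=\xi+\varpi_q(\xi)-\int_{-\Lambda}^\xi\frac{(\xi-\zeta)^3}{6}e^{W_q(\zeta)}\,d\zeta,\tag{A.6}
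$$

where

$$\varpi_q(\xi)=\frac{r_2(\xi+\Lambda)^2}{2q^2}+\frac{r_3(\xi+\Lambda)^3}{6q^3}+\frac{(\xi+\Lambda)^4}{24q^4}.$$

On $[-\Lambda,\Lambda]$, this polynomial and its derivatives are $O(1/q)$. In particular, $W_q(\xi)\le\xi+1$ there.

Set $X=\xi_0+1$. Subtracting (5) from (A.6) gives, on $[-\Lambda,X]$,

$$|W_q-W|(\xi)\le o(1)+C\int_{-\Lambda}^\xi(X-\zeta)^3e^\zeta\,|W_q-W|(\zeta)\,d\zeta.$$

Gronwall's inequality, followed by differentiation of the two integral equations, yields

$$\|W_q-W\|_{C^3[-\Lambda,X]}\to0.\tag{A.7}$$

The first three derivatives of $W$ are negative at $X$. Since $W_q''''\le q^{-4}$, those of $W_q$ stay below $-c$ on $[X,\Lambda]$. Hence $W_q(\xi)\le C-c(\xi-X)^3$ there, and $W_q$ first returns to $-\Lambda$ at some $\xi_1\in(X,C\Lambda^{1/3})$. Every critical point before $\xi_1$ is at $\xi_0+o(1)$.

Dominated convergence gives $\int_{-\Lambda}^{\xi_1}e^{W_q}\to m$. This proves the first three claims, and shows that $R:=-U'''(x_1)\sim mq^3$. Furthermore, $U'(x_1)$ and $U''(x_1)$ are negative, and are $O(q\Lambda)$ and $O(q^2\Lambda)$ respectively.

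*The moat.* Put $Y_q(x)=R^{-4}U(x_1+Rx)$. Then $Y_q(0)=0$ and $Y_q'''(0)=-1$, while $Y_q'(0)$ and $Y_q''(0)$ are negative and tend to zero. Since $Y_q''''=1-\exp(R^4Y_q)<1$,

$$Y_q(x)<Y(x):=x^3(x-4)/24\qquad(x>0).$$

Thus $\exp(R^4Y_q)\to0$ boundedly on $(0,4)$, and $Y_q\to Y$ in $C^3[0,4]$. Now $Y(4)=0$ and $Y'(4)=8/3$, and $|Y_q''''|\le1$ as long as $Y_q<0$. The next zero of $Y_q$ is therefore at $4+o(1)$, with slope $8/3+o(1)$. Rescaling gives the remaining claims. □

**Proof of Theorem 1.** If $q_0$ stayed bounded along a sequence $M\to\infty$, Lemma 1(c) would bound $M=2u'''(0+)$. Hence $q_0\to\infty$. By the same lemma, $q_{k-1}\to\infty$ forces $q_k\to\infty$.

For $k\ge1$, apply Lemma 2 to $U(x)=u(a_k-x)$. This gives (iii), (iv) and the recursion in (i).

For $k=0$, the solution $U$ agrees with $u(a_0-x)$ up to $x=a_0$, which is a critical point in $(0,x_1)$. It corresponds to $\xi_0+o(1)$, so (A.7) gives $M/2=-U'''(a_0)\sim m_0q_0^3$, as well as (ii).

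It remains to count the ghosts. Choose a large constant $Q$ such that the equivalences of Lemma 2 hold within a factor of two for $q\ge Q$. Let $k_*$ be the first index with $q_{k_*}<Q$. Then $Q\le q_{k_*-1}\le C_Q$, and

$$|\log q_{k-1}-9\log q_k|\le C_1\qquad(1\le k<k_*),$$

where $C_1$ does not depend on $Q$. Taking $\log Q\ge C_1$, we obtain

$$\log q_k\asymp9^{k_*-k}\qquad(0\le k<k_*).\tag{A.8}$$

Thus $k_*=\log_9\log M+O(1)$. The ghosts with $k<k_*$ have heights comparable to $q_k^4$, and all but a bounded number of them exceed $H$. Those with $k\ge k_*$ have uniformly bounded heights, by Lemma 1(c). □

The following bounds are needed in Appendix B.

**Lemma 3.** *For large $M$:*

*(a) there is $a_*\le CM^{1/9}$ such that $|u(z)|\le Ce^{-c(|z|-a_*)}$ for $|z|\ge a_*$;*

*(b) $e^{u(z)}\ge cM^{4/3}$ for $|z|\le M^{-1/3}$;*

*(c) $\int(u'')^2\le CM$, $\int\{(u')^2+z^2(u'')^2\}\le CM^{7/9}$ and $\|u\|_\infty\le CM^{4/9}$.*

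**Proof.** Take $a_*=a_{k_*}$. The slopes $q_k$ decrease at least geometrically for $k<k_*$. Lemmas 1 and 2 therefore give

$$a_*\le C+C\sum_{1\le k<k_*}q_k^3\le CM^{1/9},$$

and (a) follows from Lemma 1(c). Part (b) follows from (A.7).

By (A.6), $|W_q''(\xi)|\le C(q^{-1}+e^\xi)$ on $[-\Lambda,X]$. Hence $\int_0^{a_0}(u'')^2\le Cq_0^3\le CM$, where $a_0\le CM^{-1/3}\log M$. Next,

$$\int_{a_0}^\infty(u'')^2\le I(a_0)\le Cq_0^{5/3}\le CM^{5/9}.$$

Splitting at $a_0$ and $a_*$, and using the exponential decay beyond $a_*$, gives $\int z^2(u'')^2\le CM^{7/9}$. Hardy's inequality gives $\int(u')^2\le4\int z^2(u'')^2$. Finally, $\|u\|_\infty\le C+a_*^{1/2}\|u'\|_2$. □

## Appendix B. Proof of Theorem 2

Throughout, $\varepsilon:=\varepsilon_n(\lambda)\le c$ with $c$ small, so that $\lambda$ is small and $n$ is large. Set

$$d=\lambda^{2/9},\qquad g^*=\log\beta+w.$$

Let $P^0$ be the measure (2) with $\pi_{s,t}=\delta_0$. In normal coordinates, $d\mathbf p=J\,ds\,dy$, where $J$ is smooth and positive and $J(s,0)=1$. Moreover,

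$$J\Delta\psi=(J\psi_y)_y+(J^{-1}\psi_s)_s.$$

Gradients and unlabelled integrals over $B$ refer to the coordinates $(s,y,t)$.

**Lemma 4.** *For every sample, $\|\hat g\|_\infty+\|\hat g\|_{H^2(\mathcal D_T)}\le C\lambda^{-5/9}$.*

**Proof.** Reflect $g\in V$ evenly in time, and apply elliptic regularity to $\Delta+\partial_t^2$ with Neumann conditions. Together with Morrey's inequality, this bounds both the $C^{1/2}$ seminorm of $g$ and the $H^2$ norm of $g$ minus its mean by $C\,b(g,g)^{1/2}$.

Write $\hat b=b(\hat g,\hat g)$. Integrating $\hat f$ over a ball of radius $\lambda$ around its maximum gives

$$\max\hat g\le\log(C\lambda^{-3})+C(\lambda\hat b)^{1/2}.$$

Also, $L(\hat g)\le L(0)$ gives $\lambda\hat b\le\max\hat g+C$. Hence $\hat b\le C\lambda^{-1}\log(1/\lambda)$. Since $\hat g$ takes the value $-\log|\mathcal D_T|$ somewhere, the claim follows. □

By Lemma 3(a), $e^w\ge c$ for $|y|\ge Cd$. The one-dimensional Poincaré inequality, rescaled by $d$, therefore gives, for each $(s,t)$ and each $\phi\in H^2(\mathbb R)$,

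$$
\int\phi^2\,dy\le C\int e^w\phi^2\,dy+Cd^4\int\phi_{yy}^2\,dy.\tag{B.1}
$$

**Lemma 5.** *Let $F=1+|yw_{yy}|+|w_y|+|w_s|+|w_{ss}|+|w_{tt}|$. Uniformly in $(s,t)$,*

$$\int_{-y_0}^{y_0}F^2\,dy\le Cd^{-2}.$$

*Moreover, $\|g^*\|_{L^\infty(B)}\le C\lambda^{-1/9}$, and $\|g^*\|_{H^2(B)}$ is bounded by a fixed power of $1/\lambda$.*

**Proof.** Rescaling Lemma 3(c) gives the supremum bound and

$$\lambda\int w_{yy}^2\,dy\le C,\qquad\int(w_y^2+y^2w_{yy}^2)\,dy\le C\lambda^{-4/9}=Cd^{-2}.$$

For functions of $y$, put $\|\phi\|_*^2=\int(\lambda\phi_{yy}^2+e^w\phi^2)\,dy$. Then

$$
|\phi(0)|\le C\|\phi\|_*,\qquad\|\phi\|_2\le C\lambda^{-1/18}\|\phi\|_*,\qquad\|\phi\|_\infty\le C\lambda^{-1/6}\|\phi\|_*.\tag{B.2}
$$

The first inequality is the Sobolev inequality on $|y|\le c\lambda^{1/3}$, where $e^w\ge c\lambda^{-1/3}$ by Lemma 3(b). The second is (B.1). The third follows from $\|\phi\|_\infty\le C\|\phi\|_2^{3/4}\|\phi_{yy}\|_2^{1/4}$.

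With $\alpha=2\lambda/\beta_0$ and $\nu=\mu/\beta_0$, equation (4) reads

$$\alpha\,\partial_y^4w+e^w-1=\nu\,\delta_0.\tag{B.3}$$

The linearization $\mathcal A=\alpha\partial_y^4+e^w$ is coercive on $H^2(\mathbb R)$, and uniformly so in the norm $\|\cdot\|_*$. By the implicit function theorem, $(s,t)\mapsto w\in H^2(\mathbb R)$ is smooth. For $i,j\in\{s,t\}$,

$$\mathcal Aw_i=\nu_i\delta_0-\alpha_i\partial_y^4w,$$

$$\mathcal Aw_{ij}=\nu_{ij}\delta_0-\partial_y^4(\alpha_{ij}w+\alpha_iw_j+\alpha_jw_i)-e^ww_iw_j.$$

The derivatives of $\nu$ are $O(1)$, and those of $\alpha$ are $O(\lambda)$. Testing with $w_i$ and $w_{ij}$, and using (B.2), gives

$$\|w_i\|_*\le C,\qquad\|w_{ij}\|_*\le C(1+\|w_i\|_\infty\|w_j\|_*)\le C\lambda^{-1/6}.$$

Hence $\|w_i\|_2+\|w_{ij}\|_2\le C\lambda^{-2/9}=C/d$. The mixed derivatives $w_{iy}$ are bounded by interpolation. □

**Lemma 6.** *For $\psi\in H^2$ with compact support in $B$, the residual*

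$$\mathcal R(\psi)=2\lambda\,b(g^*,\psi)+\int e^{g^*}\psi J-P^0\psi$$

*satisfies $|\mathcal R(\psi)|\le C\lambda\int F\,(|\psi|+|\nabla\psi|+|\nabla^2\psi|)$.*

**Proof.** Let $\eta=J\beta/\beta_0$, which equals one at $y=0$. Testing (B.3) with $\beta_0\eta\psi$ gives

$$\frac{\mathcal R(\psi)}{2\lambda}=b(g^*,\psi)-\int w_{yy}(\eta\psi)_{yy}.$$

Since $|\Delta g^*-w_{yy}|+|g^*_{tt}|\le CF$, it remains to bound

$$\int w_{yy}\big\{(J-\eta)\psi_{yy}+(J_y-2\eta_y)\psi_y-\eta_{yy}\psi+(J^{-1}\psi_s)_s\big\}.$$

For the first term, use $|J-\eta|\le C|y|$. For the second and third, integrate by parts once in $y$. For the last, integrate by parts twice in $s$ and twice in $y$, obtaining

$$\int\big\{w_{ss}(J^{-1}\psi)_{yy}+w_s((J^{-1})_s\psi)_{yy}\big\}.$$

Each term now has the required bound. □

For a dyadic cube $Q\subset B$ of side $r$, put $\|\psi\|_Q^2=r^{-3}\int_Q(\psi^2+r^4|\nabla^2\psi|^2)$.

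**Lemma 7.** *For large $n$, with probability at least $1-n^{-2}$, every such cube with $n^{-1/5}/2\le r\le1$ satisfies*

$$|(P_n-P)(\psi1_Q)|\le Cr\sqrt{\frac{\log n}{n}}\;\|\psi\|_Q\qquad\text{for all }\psi\in H^2(Q).$$

**Proof.** We use Bernstein's inequality in a Hilbert space (Pinelis, 1994). If $Z_1,\dots,Z_n$ are independent and centred, with $\|Z_i\|\le A$ and $\mathbb E\|Z_i\|^2\le v$, then

$$\Big\|\frac1n\sum_iZ_i\Big\|\le C\Big(\sqrt{\frac{vx}{n}}+\frac{Ax}{n}\Big)$$

with probability at least $1-2e^{-x}$.

Point evaluations on $Q$ are uniformly bounded for $\|\cdot\|_Q$, and $P(Q)\le Cr^2$. Apply the inequality to the centred evaluation functionals, with $A=C$, $v=Cr^2$ and $x=3\log n$. The square-root term dominates. A union bound over the $O(n^{3/5})$ cubes completes the proof. □

**Proof of Theorem 2.** We work on the event of Lemma 7, which does not depend on $\lambda$. Since $\varepsilon\le1$, we have $d\ge n^{-1/5}$.

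Put $v=\hat g-g^*$. The Euler–Lagrange equation of (1) gives, for $\psi$ as in Lemma 6,

$$
2\lambda\,b(v,\psi)+\int e^{g^*}(e^v-1)\psi J=(P_n-P)\psi+(P-P^0)\psi-\mathcal R(\psi).\tag{B.4}
$$

Let $K'\subset K''\subset B$ be compact, with $K'$ in the interior of $K''$, and set $S=\sup_{K''}|v|$. We claim that

$$\sup_{K'}|v|\le C\varepsilon\,(1+\lambda^{1/9}S).\tag{B.5}$$

Lemmas 4 and 5 give $S\le C\lambda^{-5/9}$. Five applications of (B.5), along nested compact sets ending with $K$, then prove the theorem.

*Step 1: the test function.* Fix $x_0\in K'$. Let $\chi$ be a smooth cutoff, supported in $K''$ and equal to one near $K'$. For a constant $C_0\ge1$ to be chosen, set

$$\rho^4=C_0(d^4+\lambda S),\qquad\omega(x)=\exp\Big(-\sqrt{1+|x-x_0|^2/\rho^2}\Big).$$

Then $d\le\rho\le C\lambda^{1/9}$ and $|\nabla^j\omega|\le C\rho^{-j}\omega$ for $j=1,2$. Define

$$\phi=\chi\omega v,\qquad\psi=\chi\omega\phi,\qquad N^2=\|\nabla^2\phi\|_2^2+\rho^{-4}\|\phi\|_2^2.$$

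*Step 2: the left side of (B.4).* The integrands of $b(v,\psi)$ and $b(\omega^{-1}\phi,\omega\phi)$ agree near $K'$. Elsewhere $\omega\le e^{-c/\rho}$, while $\|v\|_{H^2(B)}$ is bounded by a power of $1/\lambda$. For small $\lambda$, the two forms therefore differ by at most one.

Conjugating $\Delta$ or $\partial_t^2$ by $\omega^{\pm1}$ adds terms bounded by $C(\rho^{-1}|\nabla\phi|+\rho^{-2}|\phi|)$. The interior elliptic estimate for $\Delta+\partial_t^2$, together with interpolation, gives

$$b(v,\psi)\ge c\|\nabla^2\phi\|_2^2-C\rho^{-4}\|\phi\|_2^2-1.$$

Since $(e^v-1)v\ge v^2/(1+S)$ on $K''$, the second term in (B.4) is at least $c(1+S)^{-1}\int e^w\phi^2$. By (B.1) and $\lambda\le d^4$,

$$\lambda\rho^{-4}\|\phi\|_2^2\le\frac{C}{C_0}\Big(\lambda\|\nabla^2\phi\|_2^2+\frac1{1+S}\int e^w\phi^2\Big).$$

The constants $c$ and $C$ in these inequalities do not depend on $C_0$. Taking $C_0$ large, the left side of (B.4) is at least $c\lambda N^2-2\lambda$.

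*Step 3: the right side of (B.4).* Let $\bar\omega(s,t)=\sup_y\omega$, so that $\iint\bar\omega^2\,ds\,dt\le C\rho^2$. Lemmas 5 and 6 give

$$|\mathcal R(\psi)|\le C\lambda\|\omega F\|_2\,N\le C\lambda(\rho/d)N.$$

The one-dimensional Sobolev inequality gives

$$\sup_y|\psi_y|^2\le C\bar\omega^2\rho\int(\phi_{yy}^2+\rho^{-4}\phi^2)\,dy.$$

Consequently,

$$|(P-P^0)\psi|\le C\sigma\iint\sup_y|\psi_y|\,ds\,dt\le C\sigma\rho^{3/2}N.$$

Finally, cover $K''$ by disjoint dyadic cubes with a common side in $(d/2,d]$, and put $\omega_Q=\sup_Q\omega$. Then

$$\|\psi\|_Q\le C\omega_Q\|\phi\|_Q,\qquad\sum_Q\omega_Q^2\le C(\rho/d)^3,\qquad\sum_Q\|\phi\|_Q^2\le Cd^{-3}\rho^4N^2.$$

Lemma 7 and the Cauchy–Schwarz inequality yield

$$|(P_n-P)\psi|\le C\sqrt{\frac{\log n}{n}}\;d^{3/2}(\rho/d)^{7/2}N.$$

*Step 4: conclusion.* Since $\rho\ge d$, Steps 2 and 3 imply

$$N\le C(\rho/d)^{7/2}\Big\{1+\frac{d^{3/2}}{\lambda}\Big(\sigma+\sqrt{\frac{\log n}{n}}\Big)\Big\}.$$

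The Sobolev inequality in three dimensions gives $|v(x_0)|=e\,|\phi(x_0)|\le C\rho^{1/2}N$. As $d^{1/2}=\lambda^{1/9}$ and $d^2/\lambda=\lambda^{-5/9}$, we obtain

$$|v(x_0)|\le C\varepsilon\,(\rho/d)^4=CC_0\,\varepsilon\,(1+\lambda^{1/9}S).$$

This is (B.5). □
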